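\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ds}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kq}{\mathfrak{q}}
\newcommand{\ko}{\mathfrak{o}}
\newcommand{\kc}{\mathfrak{C}}
\newcommand{\fe}{\mathsf{e}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\fo}{\mathsf{o}}
\newcommand{\fv}{\mathsf{v}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
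\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof that Azadkia--Chatterjee's correlation coefficient\\ adapts to manifold data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HH} proved that Azadkia and Chatterjee's correlation coefficient is asymptotically normal under independence, with a variance determined by the dimension of the manifold that carries the covariates. This note gives a short, self-contained proof. Given the nearest neighbor graph, the coefficient is an affine function of a sum of indicators, and its moments follow by counting. One change of variables then yields both geometric constants in the variance. The argument needs no H\'ajek representation, normal approximation theorem, or Poisson limit.
\end{abstract}

\section{Introduction}

Let $(\X_1,Y_1),\ldots,(\X_n,Y_n)$ be independent copies of a pair $(\X,Y)\in\R^d\times\R$, and let $\mu$ be the law of $\X$. Write $R_i:=\#\{j:Y_j\le Y_i\}$, and let $\X_{N(i)}$ be a nearest neighbor (NN) of $\X_i$ among the other sample points. Ties in distance may be broken by any rule, deterministic or randomized, that does not involve the $Y_i$'s. The coefficient of \citet{AC} is
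\[
\xi_n:=\frac{6}{n^2-1}\sum_{i=1}^n\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1}.
\]

Its null distribution involves two constants. Let $B(\bw,r)$ be the closed Euclidean ball with center $\bw$ and radius $r$, and let $\lambda$ be Lebesgue measure. For $m\ge1$ put
\begin{align*}
\kq_m&:=\Big\{2-I_{3/4}\Big(\frac{m+1}2,\frac12\Big)\Big\}^{-1},\qquad
I_x(a,b):=\frac{\int_0^xt^{a-1}(1-t)^{b-1}\ds t}{\int_0^1t^{a-1}(1-t)^{b-1}\ds t},\\
\ko_m&:=\int_{\Gamma_{m;2}}\exp\big[-\lambda\{B(\bw_1,\|\bw_1\|)\cup B(\bw_2,\|\bw_2\|)\}\big]\ds(\bw_1,\bw_2),\\
\Gamma_{m;2}&:=\big\{(\bw_1,\bw_2)\in(\R^m)^2:\max(\|\bw_1\|,\|\bw_2\|)<\|\bw_1-\bw_2\|\big\}.
\end{align*}
The purpose of this note is to reprove the following theorem.

\begin{theorem}[{\citealp[Theorem 1.1]{HH}}]\label{thm:main}
Suppose that $\X$ and $Y$ are independent, with a fixed and continuous joint distribution function, and that
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
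\item $\X$ takes its values in an $m$-dimensional $C^\infty$ submanifold $\M$ of $\R^d$, where $1\le m\le d$;
\item $\mu$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ restricted to $\M$.
\end{enumerate}
Then $\sqrt n\,\xi_n$ converges in distribution to $N(0,\sigma_m^2)$, where
\[
\sigma_m^2:=\frac25+\frac25\kq_m+\frac45\ko_m .
\]
\end{theorem}

\begin{remark}\label{rem:more}
The proof gives convergence of all moments. It is written for embedded $\M$, but it extends to any countable union of $m$-dimensional embedded $C^1$ submanifolds (Section \ref{sec:more}). In particular, $\M$ may be immersed or have a boundary.
\end{remark}

\subsection{Literature review}

Three earlier arguments are closest to the one given here.
\begin{enumerate}[itemsep=-.5ex,label=(\arabic*)]
\item \citet{HH} take asymptotic normality and a H\'ajek representation of $\xi_n$ from \citet{LH}, and compute the variance as \citet{SDH} did for $m=d$. They obtain $\kq_m$ and $\ko_m$ from two separate arguments, which carry those of \citet{Dev} and \citet{Hen} over to manifolds.\footnote{Numbering and comparisons refer to the 2022 arXiv version. The journal version also treats certain non-Euclidean metrics, which are not considered here.}
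\item \citet{DGS} prove a self-normalized central limit theorem (CLT) for graph-based statistics under independence, using a normal approximation theorem for dependency graphs. To use this approach for $\xi_n$, one first replaces the ranks by a H\'ajek representation; see \citet{SDH} and \citet{HS}.
\item \citet[Theorem 3.1]{PY} prove a general law of large numbers for local functionals of samples on closed submanifolds. They magnify the sample by $n^{1/m}$ and approximate it by a Poisson process on the tangent space. Their Section 2.2 also shows that ties in distance can have positive probability on a manifold.
\end{enumerate}
More recently, \citet{GHL} found the limiting variance of $\xi_n$ under dependence when $\X$ has a Lebesgue density, and \citet{CGP} gave martingale proofs for Chatterjee's coefficient with a scalar covariate. Neither result contains Theorem \ref{thm:main}.

The present proof is simpler in the following ways.
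\begin{enumerate}[itemsep=-.5ex,label=(\arabic*)]
\item Unlike (1), it imports no limit theorem for $\xi_n$, and it obtains $\kq_m$ and $\ko_m$ from a single calculation. The same calculation disposes of distant neighbors and of ties, so there are no tail estimates.
\item Unlike (2), it does not approximate the ranks. An exact identity reduces both the variance and normality to counting.
\item Unlike a route through (3), it uses no point process theory. The local limit is bounded convergence in a chart.
\end{enumerate}

The individual devices are known. Counting overlapping indicators is the dependency graph method of \citet{Jan}, which \citet{Bon} and \citet{Hof} applied to patterns in random permutations; the observation used here is that, given the graph, $\xi_n$ is essentially such a pattern count. The four probabilities in the resulting variance also occur in \citet[Proposition 2.2]{GHL}. The empty-ball integrals follow \citet{Dev} and \citet{Hen}, and the magnification follows \citet{PY}. Deducing concentration from bounded degrees is standard, as in \citet{AC} and \citet{DGS}.

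\subsection{Proof sketch}\label{sec:sketch}

This section states the steps and deduces Theorem \ref{thm:main} from them. Each step is proved in full in Section \ref{sec:proofs} or \ref{sec:rest}. The assumptions of Theorem \ref{thm:main} are in force throughout. They imply that neither $\X$ nor $Y$ has an atom, so almost surely the $\X_i$'s are distinct, and so are the $Y_i$'s.

Let $\G_n$ be the directed graph on $\{1,\ldots,n\}$ with edges $i\to N(i)$. Its in-degrees are bounded, by a classical fact \citep{BB}.

\begin{lemma}[Bounded degrees]\label{lem:deg}
In a finite set of distinct points of $\R^d$, each point is an NN, tied or not, of at most $\kc:=3^d$ others.
\end{lemma}

For a directed graph $G$ on $\{1,\ldots,n\}$ with in-degrees $D_1,\ldots,D_n$, define
\[
\fe(G):=\frac1n\sum_{i}D_i,\qquad
\fq(G):=\frac1n\#\{(i,j):i\to j,\ j\to i\},\qquad
\fo(G):=\frac1n\sum_{i}D_i(D_i-1),
\]
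and set $\fv(G):=\frac25+\frac25\fq(G)+\frac45\fo(G)$. The next three lemmas show that $\fv(\G_n)$ tends to $\sigma_m^2$.

The first is the only place where the manifold enters. Regard $\R^m$ as the subspace $\R^m\times\{\bm0\}$ of $\R^d$. For a given point $\bx$, define the magnified measure
\[
\nu_n(A):=n\,\mu(\bx+n^{-1/m}A),\qquad A\subset\R^d\text{ Borel}.
\]

\begin{lemma}[Magnification]\label{lem:mag}
For $\mu$-almost every $\bx$ there is a number $a=a(\bx)\in(0,\infty)$ such that, after a rotation of $\R^d$, the following holds. Let $k\in\{1,2\}$, and let $h_n:(\R^d)^k\to[0,1]$ be Borel functions vanishing outside a common bounded set. Suppose that, for almost every $\bw\in(\R^m)^k$,
\[
h_n(\bw^n)\to h(\bw)\quad\text{whenever }\bw^n\to\bw\text{ in }(\R^d)^k .
\]
Then $\int h_n\ds\nu_n^{\otimes k}\to a^k\int_{(\R^m)^k}h(\bw)\ds\bw$.
\end{lemma}

For $K>0$, let $\G_n^K$ consist of the edges $i\to j$ for which $\X_j$ is the \emph{only} NN of $\X_i$ and $\|\X_i-\X_j\|<Kn^{-1/m}$. It is a subgraph of $\G_n$ and does not depend on how ties are broken.

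\begin{lemma}[Expected counts of short edges]\label{lem:mean}
We have
\[
\lim_{K\to\infty}\lim_{n\to\infty}\big(\E\fe(\G_n^K),\ \E\fq(\G_n^K),\ \E\fo(\G_n^K)\big)=(1,\kq_m,\ko_m).
\]
\end{lemma}

Since $\fe(\G_n)=1$, the first coordinate says that the truncation loses a vanishing fraction of the edges. With bounded degrees, this is enough to return to $\G_n$.

\begin{lemma}[Law of large numbers]\label{lem:lln}
As $n\to\infty$, $\E|\fv(\G_n)-\sigma_m^2|\to0$.
\end{lemma}

It remains to bring in the ranks. Let $\gamma_p$ be the $p$th moment of $N(0,1)$. It equals the number of perfect matchings of $\{1,\ldots,p\}$, which is zero for odd $p$.

\begin{theorem}[Moments given the graph]\label{thm:mom}
For every integer $p\ge1$, almost surely,
\[
\E\big[(\sqrt n\,\xi_n)^p\,\big|\,\G_n\big]=\gamma_p\,\fv(\G_n)^{p/2}+O(n^{-1/2}),
\]
where the implied constant depends only on $p$ and $d$.
\end{theorem}

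\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:deg} and \ref{lem:lln}, $\fv(\G_n)$ is uniformly bounded and tends to $\sigma_m^2$ in probability. Taking expectations in Theorem \ref{thm:mom} gives $\E(\sqrt n\,\xi_n)^p\to\gamma_p\sigma_m^p$ for every $p$. Convergence of all moments to those of a normal law implies convergence in distribution to that law \citep[Section 30]{Bil}.
\end{proof}

\section{Proofs}\label{sec:proofs}

Two more textbook results are used.
\begin{itemize}[itemsep=-.5ex]
\item \emph{Lebesgue's differentiation theorem} \citep[Section 1.7]{EG}. If $g$ is integrable on $\R^m$, then almost every $\bz$ is a Lebesgue point of $g$, meaning that $r^{-m}\int_{B(\bz,r)}|g-g(\bz)|\ds\lambda\to0$ as $r\to0$.
\item \emph{The Efron--Stein inequality} \citep[Theorem 3.1]{BLM}. Let $F$ be a square integrable function of $n$ independent variables, and let $F^{(l)}$ be its value when the $l$th variable is replaced by an independent copy. Then $\Var F\le\frac12\sum_l\E(F-F^{(l)})^2$.
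\end{itemize}

\subsection{Proof of Theorem \ref{thm:mom}}

\begin{proof}
Condition on $\G_n$ throughout, and write $\fq,\fo,\fv$ for the values at $\G_n$. The $Y_i$'s remain independent with a common continuous law.

\medskip\noindent\emph{Step 1: an exact identity.} Let $L_i:=\{i,N(i)\}$. For each of the $n(n-2)$ pairs $\alpha=(i,j)$ with $j\notin L_i$, put
\[
\eta_\alpha:=\ind\big\{Y_j\le\min(Y_i,Y_{N(i)})\big\}-\tfrac13,\qquad\text{and let}\quad Z:=\sum_\alpha\eta_\alpha .
\]
We have $\min\{R_i,R_{N(i)}\}=\sum_{j=1}^n\ind\{Y_j\le\min(Y_i,Y_{N(i)})\}$, and the two terms with $j\in L_i$ add up to one. Hence $\sum_i\min\{R_i,R_{N(i)}\}=Z+n(n+1)/3$, that is,
\begin{equation}\label{eq:exact}
\xi_n=\frac{6Z}{n^2-1}-\frac1{n-1}.
\end{equation}
Each $\eta_\alpha$ has mean zero, is bounded by one, and depends only on the $Y$'s indexed by the triple $L_i\cup\{j\}$. Say that $\alpha$ and $\alpha'$ \emph{overlap} if their triples meet. By Lemma \ref{lem:deg}, each $\alpha$ overlaps $O(n)$ others.

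\medskip\noindent\emph{Step 2: the variance.} Only overlapping $\alpha=(i,j)$ and $\alpha'=(i',j')$ contribute to $\E Z^2$. They satisfy at least one of the relations
\[
j=j',\qquad j\in L_{i'},\qquad j'\in L_i,\qquad L_i\cap L_{i'}\ne\emptyset .
\]
Each relation links a different pair among $i,j,i',j'$, and either index of that pair leaves $O(1)$ choices for the other. So only $O(n^2)$ terms satisfy more than one relation. The other terms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
sole relation & number of terms, up to $O(n^2)$ & $\pr(\text{both indicators are }1)$ & $90\,\E\eta_\alpha\eta_{\alpha'}$\\
\midrule
$j=j'$ & $n^3$ & $\frac15$ & $8$\\
$j\in L_{i'}$ or $j'\in L_i$ & $4n^3$ & $\frac15\cdot\frac13$ & $-4$\\
$|L_i\cap L_{i'}|=1$ & $(2-2\fq+\fo)n^3$ & $\frac25\cdot\frac13$ & $2$\\
$L_i=L_{i'}$ & $(1+\fq)n^3$ & $\frac24\cdot\frac13$ & $5$\\
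\bottomrule
\end{tabular}
\end{center}
For the last two counts, note that $L_i=L_{i'}$ for exactly $(1+\fq)n$ ordered pairs $(i,i')$, and that
\[
\sum_{i,i'}|L_i\cap L_{i'}|=\sum_l(1+D_l)^2=(4+\fo)n .
\]
For the probabilities, locate the smallest $Y$ on the union of the two triples. In the first row it must be at $j$, and this suffices. In the other rows it must be at an index in $\{j,j'\}$ that lies in only one triple. That makes one indicator equal to one, and the other then equals one with probability $1/3$. Subtracting $1/9$ gives the covariances. Adding the rows, we obtain $90\,\E Z^2=(1+\fq+2\fo)n^3+O(n^2)$, or
\begin{equation}\label{eq:var}
\E(6n^{-3/2}Z)^2=\fv+O(n^{-1}).
\end{equation}

\medskip\noindent\emph{Step 3: higher moments.} Expand $\E Z^p=\sum\E(\eta_{\alpha_1}\cdots\eta_{\alpha_p})$. To each tuple attach the graph on $\{1,\ldots,p\}$ that joins $r\neq s$ when $\alpha_r$ and $\alpha_s$ overlap. The expectation factors over the components of this graph, so it vanishes if there is an isolated vertex. There are $O(n^{p+c})$ tuples with $c$ components: we have $O(n^2)$ choices for one member of each component, and then $O(n)$ for each further member along a spanning tree. A graph with no isolated vertex is either a perfect matching or has $c\le(p-1)/2$. Tuples of the second kind contribute $O(n^{(3p-1)/2})$.

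If the graph is a given perfect matching $\pi$, the term equals $\prod_{\{r,s\}\in\pi}\E\eta_{\alpha_r}\eta_{\alpha_s}$. The sum of this product over \emph{all} tuples is $(\E Z^2)^{p/2}$. Any nonzero terms added by extending the sum come from graphs strictly containing $\pi$, which again have $c\le(p-1)/2$. Therefore
\[
\E Z^p=\gamma_p(\E Z^2)^{p/2}+O(n^{(3p-1)/2}).
\]
With \eqref{eq:var}, this gives $\E(6n^{-3/2}Z)^p=\gamma_p\fv^{p/2}+O(n^{-1/2})$ for every $p$. The theorem follows from \eqref{eq:exact} and the binomial formula.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mag}}

\begin{proof}
Cover $\M$ by countably many parametrizations $\varphi:\Omega\to\M$. Here $\Omega\subset\R^m$ is open, and $\varphi$ is a $C^1$ map with injective differential and a homeomorphism onto a relatively open subset of $\M$. Being locally Lipschitz, $\varphi$ maps $\lambda$-null sets to $\mathcal H^m$-null sets. So the measure $A\mapsto\mu(\varphi(A))$ has a Lebesgue density $g$, and $\mu$-almost every $\bx\in\varphi(\Omega)$ is the image of a Lebesgue point at which $0<g<\infty$.

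Fix such an $\bx$. Its defining property survives affine changes of the parameter. After such a change and a rotation of $\R^d$, we may assume that $\varphi(\bm0)=\bx$ and that the differential at $\bm0$ is the inclusion of $\R^m$ in $\R^d$. Put
\[
a:=g(\bm0),\qquad \varphi_n(\bz):=n^{1/m}\{\varphi(n^{-1/m}\bz)-\bx\},\qquad g_n(\bz):=g(n^{-1/m}\bz).
\]
Then $\varphi_n(\bz)\to\bz$ for every $\bz\in\R^m$, and $g_n\to a$ in $L^1$ on every ball.

Since $\varphi$ is a homeomorphism onto a neighborhood of $\bx$ in $\M$, every $\by\in\M$ close enough to $\bx$ equals $\varphi(\bz)$ with $\bz$ close to $\bm 0$, and hence with $\|\bz\|\le2\|\by-\bx\|$. So for a large fixed ball $B\subset\R^m$ and all large $n$,
\[
\int h_n\ds\nu_n^{\otimes k}=\int_{B^k}h_n\big(\varphi_n(\bz_1),\ldots,\varphi_n(\bz_k)\big)\prod_{l=1}^kg_n(\bz_l)\ds(\bz_1,\ldots,\bz_k).
\]
The first factor is bounded and tends to $h$ almost everywhere, and the product tends to $a^k$ in $L^1(B^k)$. Taking $B$ so large that $h$ vanishes almost everywhere off $B^k$ gives the claim.
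\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}

\begin{proof}
By exchangeability, each of the three expectations equals $(n-1)\cdots(n-k)\,\pr(H)$, where $H$ is the event that $\G_n^K$ contains the edges listed below. The last two columns define a region $\Gamma\subset(\R^d)^k$ and, for $\bw=(\bw_1,\ldots,\bw_k)$, a set $S(\bw)\subset\R^d$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cclcl}
\toprule
count & $k$ & edges & $\Gamma$ & $S(\bw)$\\
\midrule
$\fe$ & $1$ & $2\to1$ & $\R^d$ & $B(\bw_1,\|\bw_1\|)$\\
$\fq$ & $1$ & $2\to1,\ 1\to2$ & $\R^d$ & $B(\bw_1,\|\bw_1\|)\cup B(\bm0,\|\bw_1\|)$\\
$\fo$ & $2$ & $2\to1,\ 3\to1$ & $\Gamma_{d;2}$ & $B(\bw_1,\|\bw_1\|)\cup B(\bw_2,\|\bw_2\|)$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Gamma(K):=\{\bw\in\Gamma:\max_l\|\bw_l\|<K\}$. Given $\X_1=\bx$, the points $\W_l:=n^{1/m}(\X_{l+1}-\bx)$, $1\le l\le n-1$, are independent with law $\nu_n/n$. The event $H$ says exactly that $(\W_1,\ldots,\W_k)\in\Gamma(K)$ and that the other $\W_l$'s avoid $S(\W_1,\ldots,\W_k)$. Thus $J_n(\bx):=(n-1)\cdots(n-k)\,\pr(H\mid\X_1=\bx)$ is given by
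\begin{equation}\label{eq:void}
J_n(\bx)=\frac{(n-1)\cdots(n-k)}{n^k}\int_{\Gamma(K)}\Big\{1-\frac{\nu_n(S(\bw))}n\Big\}^{n-1-k}\ds\nu_n^{\otimes k}(\bw).
\end{equation}

Fix $\bx$ and rotate as in Lemma \ref{lem:mag}, which we now apply twice. Let $\bw^n\to\bw\in(\R^m)^k$. The indicators of the sets $S(\bw^n)$ satisfy the convergence hypothesis of the lemma at every point of $\R^m$ off the one or two spheres that bound $S(\bw)$. Hence
\[
\nu_n(S(\bw^n))\to a\,s(\bw),\qquad\text{where } s(\bw)\text{ is the $m$-dimensional volume of }S(\bw)\cap\R^m.
\]
Also, $\ind_{\Gamma(K)}$ is continuous at $\bw$ unless some $\|\bw_l\|$ equals $K$ or, when $k=2$, equals $\|\bw_1-\bw_2\|$. These exceptions form a null set in $(\R^m)^k$. So the lemma applies to the integral in \eqref{eq:void} as well, and gives
\[
J_n(\bx)\to a^k\int_{\Gamma(K)\cap(\R^m)^k}e^{-a\,s(\bw)}\ds\bw=\int_{\Gamma(a^{1/m}K)\cap(\R^m)^k}e^{-s(\bw)}\ds\bw .
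\]

We have $J_n(\bx)\le\E(D_1^k\mid\X_1=\bx)\le\kc^2$ by Lemma \ref{lem:deg}, and $a(\bx)>0$. Bounded convergence in $n$, followed by monotone convergence in $K$, therefore yields
\[
\lim_{K\to\infty}\lim_{n\to\infty}\int J_n\ds\mu=\int_{\Gamma\cap(\R^m)^k}e^{-s(\bw)}\ds\bw .
\]
In the third row this is $\ko_m$ by definition. In the first two rows $s(\bw)$ equals $V_m\|\bw\|^m$ and $U_m\|\bw\|^m$, respectively. Here $V_m$ is the volume of a unit ball in $\R^m$, and $U_m$ is that of the union of two unit balls with centers at distance one. Since $\int_{\R^m}e^{-c\|\bw\|^m}\ds\bw=V_m/c$, the two limits are $1$ and $V_m/U_m$. Section \ref{sec:q} checks that $V_m/U_m=\kq_m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lln}}

\begin{proof}
In a graph with in-degrees at most $\kc$, deleting an edge changes $n\fq$ by at most $2$ and $n\fo$ by at most $2(\kc-1)$. Comparing two such graphs with their intersection gives
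\begin{equation}\label{eq:lip}
|\fv(G)-\fv(G')|\le\frac{2\kc}n\,\#\{\text{edges in exactly one of }G,G'\}.
\end{equation}
Replace $\X_l$ by an independent copy. For $i\ne l$, the edge of $\G_n^K$ out of $i$ can appear, disappear or change only if the old or the new $\X_l$ is an NN of $\X_i$. By Lemma \ref{lem:deg}, the outgoing edges of at most $2\kc+1$ vertices are affected. So $\fv(\G_n^K)$ changes by $O(1/n)$, and the Efron--Stein inequality gives $\Var\,\fv(\G_n^K)=O(1/n)$. Applying \eqref{eq:lip} also to $\G_n^K\subset\G_n$, we get
\[
\E|\fv(\G_n)-\sigma_m^2|\le2\kc\{1-\E\fe(\G_n^K)\}+O(n^{-1/2})+|\E\fv(\G_n^K)-\sigma_m^2| .
\]
Let $n\to\infty$ and then $K\to\infty$. The right side tends to zero by Lemma \ref{lem:mean}.
\end{proof}

\section{Proofs of the remaining results}\label{sec:rest}

\subsection{Proof of Lemma \ref{lem:deg}}

\begin{proof}
If $\bx$ is an NN of two distinct points $\by$ and $\by'$, then $\|\by-\by'\|\ge\max(\|\by-\bx\|,\|\by'-\bx\|)$, so the angle at $\bx$ is at least $\pi/3$. The unit vectors $(\by-\bx)/\|\by-\bx\|$ are therefore at mutual distance at least one. The open balls of radius $1/2$ around them are disjoint and lie in $B(\bm0,3/2)$, so there are at most $3^d$ of them.
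\end{proof}

\subsection{Proof that $V_m/U_m=\kq_m$}\label{sec:q}

\begin{proof}
Two unit balls with centers at distance one intersect in two caps of height $1/2$. Slicing perpendicular to the line of centers and substituting $t=1-u^2$ gives
\[
\frac{2V_m-U_m}{V_m}=\frac{\int_{1/2}^1(1-u^2)^{(m-1)/2}\ds u}{\int_0^1(1-u^2)^{(m-1)/2}\ds u}=I_{3/4}\Big(\frac{m+1}2,\frac12\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Remark \ref{rem:more}}\label{sec:more}

\begin{proof}
Convergence of moments was shown in Section \ref{sec:sketch}. For the extension, only Lemma \ref{lem:mag} has to be checked. Let $\M'$ be one of the countably many embedded pieces, and let $\mu'$ be the restriction of $\mu$ to $\M'$. The proof of the lemma applies unchanged to $\mu'$. In particular, at $\mu'$-almost every $\bx$, the magnifications of $\mu'$ give mass $O(1)$ to each bounded set. The Lebesgue--Besicovitch density theorem \citep[Section 1.7]{EG} states that $\mu'(B(\bx,r))/\mu(B(\bx,r))\to1$ as $r\to0$, for $\mu'$-almost every $\bx$. So the magnifications of $\mu-\mu'$ give mass $o(1)$ to each bounded set, and they do not affect the limit in the lemma.
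\end{proof}

\end{document}
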